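# The Memory Cost of Model-Free Risk-Sensitive Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal-difference (TD) rules learn the mean or the free energy with one number per state. We determine how the memory needed for the conditional value-at-risk grows with the accuracy $\varepsilon$. For prediction, we give a TD rule with $O(k)$ numbers per state that stays within $O(k^{-2})$ of uncompressed distributional TD, for all Lipschitz risk-averse criteria at once. The bound is independent of the horizon, the discount, the step sizes and the number of updates. For control with horizon $H$, we learn an $\varepsilon$-optimal policy with $\tilde O((H/\varepsilon)^{2/3})$ bits per state-action pair, whereas tabulating the usual augmented value function takes order $1/\varepsilon$. Lower bounds for arbitrary randomized one-pass algorithms show that both exponents, $1/2$ and $2/3$, are optimal.

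## 1. Introduction

An agent that must avoid bad outcomes needs to know more about its return than the mean. Model-free learning is attractive because it stores very little: it folds each transition into a small table and moves on. Indeed, the usual formal definition of "model-free" is a bound on memory (Strehl et al., 2006). These two demands pull in opposite directions.

Some risk attitudes cost no extra memory. Mihatsch and Neuneier (2002) pass the TD error through a nonlinearity,

$$V(s)\leftarrow V(s)+\alpha\,\phi\bigl(r+\gamma V(s')-V(s)\bigr).\tag{1}$$

Delétang et al. (2021) show that $\phi(z)=2z/(1+e^{-\beta z})$ has the free energy as its fixed point when the targets are Gaussian. An exponential $\phi$ does so for general targets (Shen et al., 2014; see also Borkar, 2002). However, exact recursions exist for few functionals of the return. Among expected utilities, only moments and exponential polynomials admit them (Rowland et al., 2019; Marthe et al., 2023).

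The most prominent criterion outside this family is the conditional value-at-risk (Rockafellar and Uryasev, 2000). For a return distribution $\mu$ and a level $\tau\in(0,1]$,

$$\mathrm{CVaR}_\tau(\mu)=\max_b\Bigl\{b-\frac{f_\mu(b)}{\tau}\Bigr\},\qquad f_\mu(t)=\int(t-x)_+\,\mu(dx).\tag{2}$$

The maximum is attained at any $\tau$-quantile. To *predict* such a value, one can run distributional TD (Bellemare et al., 2023),

$$\eta(s)\leftarrow(1-\alpha)\,\eta(s)+\alpha\,A_r\eta(s'),\tag{3}$$

where $A_r$ pushes a measure forward by $x\mapsto r+\gamma x$. The number of atoms can double at every update, so (3) has to be compressed.

Categorical and quantile methods project onto $k$ atoms and incur a new error at every backup (Rowland et al., 2018; Dabney et al., 2018). For quantiles, the resulting bound is $O(H/k)$ over horizon $H$ (Marthe et al., 2023). Propagating $k$ moments and reconstructing once avoids this accumulation and gives error $O(1/k)$ (Bec et al., 2026; arXiv:2612.18265).

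To *optimize* CVaR, one appends the accumulated reward to the state (Bäuerle and Ott, 2011). The new variable is then discretized with at least order $1/\varepsilon$ points (Wang et al., 2023; Muni et al., 2026). Thus all these methods pay at least $1/\varepsilon$ per state. We ask what the true price is.

**Contributions.** We find the optimal power of $\varepsilon$ for both problems. The table gives the memory per state, or per state-action pair, for fixed $\tau$ and returns in $[-1,1]$, omitting logarithms.

| | Methods above | This work | Lower bound |
|---|---|---|---|
| Prediction | $\varepsilon^{-1}$ or more | $\varepsilon^{-1/2}$ (Theorem 1) | $\varepsilon^{-1/2}$ (Theorem 2) |
| Control | $\varepsilon^{-1}$ or more | $(H/\varepsilon)^{2/3}$ (Theorem 3) | $\varepsilon^{-2/3}$ (Theorem 4) |

It is classical that one convex Lipschitz function, such as $f_\mu$, can be stored with $O(\varepsilon^{-1/2})$ numbers. Andoni et al. (2020) obtained this exponent, with a lower bound, for sketching the hinge loss of a single data stream. The difficulty in TD is that compressed estimates are shifted, mixed and compressed again without end. Our rule charges each compression error to discarded probability mass, as the Misra–Gries summary does for discrete items (Misra and Gries, 1982; Agarwal et al., 2013). The new step is to make this work under arbitrary real shifts and discounting.

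The control rule combines a coarse table with a few stored transitions. This is the two-level idea that Heinrich (2001) used to save work in parametric integration. Here it is used to save memory.

## 2. Analysis of the Prediction Rule

We consider a finite Markov reward process under one of two normalizations:

- **Discounted:** $0<\gamma<1$ and $|r|\le1-\gamma$.
- **Episodic:** $\gamma=1$, the transition graph is acyclic with terminal state $\dagger$, and the rewards along every path, between any two states, sum to a number in $[-1,1]$.

Memory means the information carried from one observed transition to the next. The letter $C$ denotes absolute constants, and $|a|$ is the mass of a nonnegative measure $a$. We compare distributions on $[-1,1]$ by the stop-loss distance

$$d(\mu,\nu)=\sup_{t\in\mathbb R}|f_\mu(t)-f_\nu(t)|=\sup_{|t|\le1}|f_\mu(t)-f_\nu(t)|.$$

It is jointly convex, is at most the Wasserstein distance $W_1$, and satisfies $d(A_r\mu,A_r\nu)=\gamma\,d(\mu,\nu)$.

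**Splitting the hinge into scales.** Let $Y$ have density $\varphi(x)\propto(\sin(x/4)/x)^4$. This function is entire, and $|\varphi(z)|\le Ce^{|\operatorname{Im}z|}(1+|\operatorname{Re}z|)^{-4}$. Put

$$h_n(x)=\mathbf E\,(x-Y/n)_+,\qquad w=h_1-h_{1/2}.$$

Then

$$h_n(x)=\frac{h_1(nx)}n,\qquad |h_n(x)-x_+|\le \frac Cn,\qquad h_n(x)-h_{n/2}(x)=\frac{w(nx)}n.\tag{4}$$

Since $h_1''=\varphi$, the function $h_1$ is entire, with $|h_1(z)|\le Ce^{2|z|}$.

On the real line, $w$ vanishes at $\pm\infty$ and $w'(x)=O(|x|^{-3})$. Integration by parts gives $w(z)=\int_0^\infty y\,w''(z\pm y)\,dy$ for real $z$ and either sign. Both sides are entire, so the identity holds for complex $z$. Choosing the sign of $\operatorname{Re}z$ yields

$$|w(z)|\le C_w\,e^{|\operatorname{Im}z|}(1+|\operatorname{Re}z|)^{-2}\tag{5}$$

for an absolute constant $C_w$.

For $y\in\mathbb R$ and $c\in[0,1]$, let $\psi_{y,c}(x)=c\,w(y-cx)$. We measure a signed measure $e$ at scale $1/n$ by the seminorm

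$$\|e\|_n=\sup_{y,c}\Bigl|\int\psi_{y,c}(nx)\,e(dx)\Bigr|.$$

The identity $\gamma\,\psi_{y,c}(n(r+\gamma x))=\psi_{y-cnr,\,\gamma c}(nx)$ shows that

$$\gamma\,\|A_re\|_n\le\|e\|_n.\tag{6}$$

The first lemma says that a small combination of these test functions cannot take the value one often.

**Lemma 1.** *Let $v=\int\psi_{y,c}\,\omega(dy,dc)$, where the signed measure $\omega$ has total variation at most $K$. Then $v(x)=1$ has at most $52C_wK$ real solutions.*

*Proof.* Define the envelope

$$\Lambda(x)=C_w\int c\,(1+|y-cx|)^{-2}\,|\omega|(dy,dc).$$

It is continuous, vanishes at infinity, and has integral at most $2C_wK$. For real $x_0$ and complex $z$,

$$1+|y-cx_0|\le(1+|y-c\operatorname{Re}z|)(1+|z-x_0|).$$

By (5), $v$ is therefore entire and

$$|v(z)|\le e^{3|z-x_0|}\Lambda(x_0).\tag{7}$$

Every real solution lies in a component $(x_0,x_0+\ell)$ of the open set $\{\Lambda>1/2\}$. Fix a component that contains a solution. Since $\Lambda(x_0)=1/2$, inequality (7) gives $\ell\ge(\log2)/3$ and $|1-v(x_0)|\ge1/2$.

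Apply Jensen's formula to $1-v$ on the disc of radius $e\ell$ about $x_0$. The number of zeros within distance $\ell$ of $x_0$ is at most

$$\log\frac{1+\frac12e^{3e\ell}}{1/2}\le\log3+3e\ell\le13\ell.$$

The components have total length at most $2\int\Lambda\le4C_wK$. Summing over them proves the claim. ∎

For a finitely supported nonnegative measure $\mu$, define its compression by the convex program

$$\Pi_{n,K}\,\mu\in\operatorname*{argmin}_{a\ge0,\ \operatorname{supp}a\subseteq\operatorname{supp}\mu}\ \bigl\{|a|+K\|\mu-a\|_n\bigr\}.\tag{8}$$

A minimizer exists because the objective is continuous and coercive. We bound its support through a dual certificate, as in sparse deconvolution (de Castro and Gamboa, 2012).

**Lemma 2.** *Every minimizer $a$ of (8) has at most $52C_wK$ atoms and satisfies*

$$K\|\mu-a\|_n\le|\mu|-|a|.\tag{9}$$

*Proof.* Comparison with the feasible point $\mu$ gives (9).

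The function $(y,c)\mapsto\int\psi_{y,c}(nx)\,(\mu-a)(dx)$ is continuous, vanishes at infinity, and depends affinely on the finitely many weights of $a$. By the Riesz representation theorem, the subgradients of the supremum norm on such functions are signed measures of total variation at most one. The optimality conditions for (8) thus provide a function $v$ as in Lemma 1 with $v(nx)=1$ whenever $a(\{x\})>0$. Lemma 1 bounds the number of these points. ∎

**The rule.** Fix an integer $k\ge2$. Let $J=\lceil\log_2k\rceil$, and for $1\le j\le J$ set

$$n_j=2^jk,\qquad K_j=2^{-j/2}k,\qquad \Pi_j=\Pi_{n_j,K_j}.$$

Let $\Pi_0\mu$ be a nonnegative measure on $\operatorname{supp}\mu$ that has at most $22k+1$ atoms and the same moments of orders $0,\dots,22k$ as $\mu$. It exists by Carathéodory's theorem.

Each state stores measures $a_0(s),\dots,a_J(s)$, initially all equal to $\delta_0$. After a transition $(s,r,s')$, we update, for every $j$,

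$$a_j(s)\leftarrow\Pi_j\Bigl[(1-\alpha)\,a_j(s)+\alpha\,A_r\bigl(\gamma^2a_j(s')+(1-\gamma^2)\,\hat\eta(s')\bigr)\Bigr].\tag{10}$$

Here $\hat\eta$ is the rule's estimate of the return distribution, which is computed on demand as follows. Let $P_t$ be the Taylor polynomial of degree $22k$ of $x\mapsto h_k(t-x)$ at $x=0$, and put

$$\tilde f_s(t)=\int P_t\,da_0(s)+\sum_{j=1}^J\frac1{n_j}\int w\bigl(n_j(t-x)\bigr)\,a_j(s)(dx).\tag{11}$$

Then $\hat\eta(s)$ is a distribution $\nu$ on the grid $k^{-2}\mathbb Z\cap[-1,1]$ that minimizes $\sup_{|t|\le1}|f_\nu(t)-\tilde f_s(t)|$.

The term $\hat\eta(s')$ in (10) disappears in the episodic case. Under discounting, it offsets the factor $1/\gamma$ by which (6) allows old errors to grow.

**Theorem 1.** *Rule (10) stores $O(k)$ numbers per state. Run it and the uncompressed rule (3), both started at $\delta_0$, on the same arbitrary sequence of transitions and step sizes $\alpha\in[0,1]$. Then at every time and every state,*

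$$d\bigl(\hat\eta(s),\eta(s)\bigr)\le Ck^{-2}.$$

*Proof.* The memory bound follows from Lemma 2 and $\sum_jK_j\le3k$.

For the analysis, let $\xi$ start at $\delta_0$ and follow (10) without compression, using the same $\hat\eta$:

$$\xi(s)\leftarrow(1-\alpha)\,\xi(s)+\alpha\,A_r\bigl(\gamma^2\xi(s')+(1-\gamma^2)\,\hat\eta(s')\bigr).$$

Each $\xi(s)$ is a distribution on $[-1,1]$. In the discounted case this holds because $A_r$ preserves that interval. In the episodic case, the atoms of $\xi(s)$ are reward sums along paths from $s$. By induction, $a_0(s)$ and $\xi(s)$ have the same moments up to order $22k$.

*Step 1: compression errors do not accumulate.* Fix $j\ge1$. Write $e(s)=\xi(s)-a_j(s)$, and let $D(s)=1-|a_j(s)|\le1$ be its total mass. We claim that at all times

$$K_j\|e(s)\|_{n_j}\le D(s)+1\quad\text{for every }s.\tag{12}$$

This holds initially. Consider an update in which $\Pi_j$ is applied to $\mu$ and discards mass $\Delta=|\mu|-|\Pi_j\mu|$. The new error and its mass are

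$$e^+=(1-\alpha)e(s)+\alpha\gamma^2A_re(s')+(\mu-\Pi_j\mu),$$

$$D^+=(1-\alpha)D(s)+\alpha\gamma^2D(s')+\Delta.$$

By (6), (9) and the induction hypothesis,

$$K_j\|e^+\|_{n_j}\le(1-\alpha)(D(s)+1)+\alpha\gamma(D(s')+1)+\Delta\le D^++1.$$

The last inequality uses $\gamma(D+1)\le\gamma^2D+1$ for $D\le1$. This proves (12), and hence $\|\xi(s)-a_j(s)\|_{n_j}\le2/K_j$.

*Step 2: $\hat\eta$ is close to $\xi$.* For $|t|\le1$, the function $h_k(t-x)$ is bounded by $Ce^{14k}$ on the complex circle $|x|=6$. Cauchy's estimates give

$$|P_t(x)-h_k(t-x)|\le Ce^{14k}2^{-22k}\le Ce^{-k}\qquad(x\in\mathbb C,\ |x|\le3).\tag{13}$$

Combining this with (4) and $n_J\ge k^2$, we obtain, uniformly for $t,x\in[-1,1]$,

$$(t-x)_+=P_t(x)+\sum_{j=1}^J\frac{w(n_j(t-x))}{n_j}+O(k^{-2}).$$

Integrate against $\xi(s)$ and subtract (11). The polynomial terms cancel, so Step 1 gives

$$\sup_{|t|\le1}|f_{\xi(s)}(t)-\tilde f_s(t)|\le Ck^{-2}+\sum_{j=1}^J\frac2{n_jK_j}\le C'k^{-2},$$

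because $n_jK_j=2^{j/2}k^2$. Rounding $\xi(s)$ to the grid changes $f_{\xi(s)}$ by at most $k^{-2}$. By the choice of $\hat\eta(s)$,

$$d(\hat\eta(s),\xi(s))\le\varepsilon_0:=(2C'+1)k^{-2}.$$

*Step 3: $\xi$ is close to $\eta$.* Suppose that $d(\xi,\eta)\le2\varepsilon_0$ at all states, as is true initially. After an update, the distance at $s$ is at most

$$(1-\alpha)\,2\varepsilon_0+\alpha\gamma\bigl(2\varepsilon_0+(1-\gamma^2)\varepsilon_0\bigr)\le2\varepsilon_0,$$

since $\gamma(3-\gamma^2)\le2$. Thus $d(\hat\eta(s),\eta(s))\le3\varepsilon_0$ at all times. ∎

The rule does not need to know the criterion. Call a functional $\rho$ *risk-averse* if it respects second-order stochastic dominance, that is, if $f_\mu\le f_\nu$ implies $\rho(\mu)\ge\rho(\nu)$. Examples are CVaR and its mixtures, increasing concave utilities, and free energies with $\beta\le0$.

**Corollary 1.** *If $\rho$ is risk-averse and $L$-Lipschitz in $W_1$ on distributions over $[-1,1]$, then $|\rho(\hat\eta(s))-\rho(\eta(s))|\le CLk^{-2}$ at every time and state.*

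*Proof.* Let $\varepsilon=d(\mu,\nu)$, and let $b$ be the largest point of $[-1,1]$ with $f_\mu(b)\le\varepsilon$. Let $\mu'$ be the law of $\max(X,b)$ for $X\sim\mu$, so that $W_1(\mu,\mu')=f_\mu(b)\le\varepsilon$.

If $b<1$, then $f_{\mu'}=(f_\mu-\varepsilon)_+\le f_\nu$. If $b=1$, then $\mu'=\delta_1$ and again $f_{\mu'}\le f_\nu$. Hence $\rho(\nu)\le\rho(\mu')\le\rho(\mu)+L\varepsilon$. Exchange $\mu$ and $\nu$, and apply Theorem 1. ∎

For the lower bound we use the data order that bootstrapping is designed to exploit. A *backward sweep* presents the states in some order in which every state follows its successors. It supplies $T$ independent transitions from each state in turn.

With step sizes $1,\frac12,\frac13,\dots$ at each state, (3) averages $T$ conditionally independent distributions on $[-1,1]$. The averaged distribution function has conditional standard deviation at most $1/(2\sqrt T)$ at each point. Each layer therefore adds at most $T^{-1/2}$ to the expected $W_1$ error. So (10) solves the following problem with $k=O(\varepsilon^{-1/2})$.

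**Theorem 2.** *Let $\rho=\int_{(0,1]}\mathrm{CVaR}_\tau\,\theta(d\tau)$, where $\theta\neq\delta_1$ is a probability measure with $\int\theta(d\tau)/\tau<\infty$. There is $c_\theta>0$ such that the following holds for all $S\ge3$, $\varepsilon\le c_\theta$ and $T$. Suppose that a randomized algorithm reads a backward sweep once and, in every episodic process with $S$ states and horizon two, estimates $\rho$ at the initial state within $\varepsilon$ with probability at least $2/3$. Then it uses at least $c_\theta S\varepsilon^{-1/2}$ bits.*

*Proof.* Let $\mu_0$ be uniform on $\{1,\dots,3M\}/(3M)$. Split these points into consecutive triples with midpoints $t_1,\dots,t_M$. For $\sigma\in\{\pm1\}^M$, obtain $\mu_\sigma$ by adding the masses $\sigma_i(1,-2,1)/(6M)$ to triple $i$. The mean is unchanged. The difference $f_{\mu_\sigma}-f_{\mu_0}$ consists of disjoint tents, with peak $\sigma_i\Delta$ at $t_i$, where $\Delta=1/(18M^2)$.

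Let $R=\int_{(0,1)}\theta(d\tau)/\tau>0$. Choose $\lambda>0$ so that the interval $(\lambda,1-\lambda)$ contributes at least $3R/4$ to this integral. For a fixed $i$, put

$$\nu_\sigma=\lambda\mu_\sigma+(1-\lambda)\delta_{t_i},$$

and define $\nu_0$ likewise.

For $\tau\in(\lambda,1-\lambda)$, the point $t_i$ is a $\tau$-quantile of both distributions. By (2), their CVaRs differ by exactly $-\sigma_i\lambda\Delta/\tau$. For other $\tau<1$ the difference has size at most $\lambda\Delta/\tau$, and for $\tau=1$ it is zero. Therefore

$$-\sigma_i\bigl(\rho(\nu_\sigma)-\rho(\nu_0)\bigr)\ge\lambda R\Delta/2.$$

Take $M$ to be the largest integer with $\lambda R\Delta/2>\varepsilon$. An $\varepsilon$-accurate estimate of $\rho(\nu_\sigma)$ then reveals $\sigma_i$.

Create $S-2$ leaf states. Leaf $\ell$ terminates with reward law $\mu_{\sigma_\ell}$, where the sign vectors $\sigma_\ell$ are independent and uniform. With probability $\lambda$, the initial state moves to one designated leaf $\ell$ with reward zero. Otherwise it terminates with reward $t_i$.

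Present all leaves first. The memory at that point does not depend on $(\ell,i)$. Yet by simulating the rest of the sweep, one can recover any chosen bit $\sigma_{\ell i}$ from it with probability $2/3$. Fano's inequality, summed over the independent bits, shows that the memory has at least $(S-2)M/13$ bits. ∎

## 3. Analysis of the Control Rule

We now consider an episodic decision process with $N$ state-action pairs, arranged in $H$ known layers, and with initial state $s_0$. The learner can sample a transition from any pair. Policies may be randomized and may depend on the history. The learned policy must be determined by the learner's memory, without further samples.

Let $x$ be the reward collected so far minus the threshold $b$ in (2). For $|b|\le1$ it stays in $[-2,2]$. We write $[\,\cdot\,]$ for clipping to this interval. Fix $k\ge2$ and let $\Gamma=k^{-2}\mathbb Z\cap[-2,2]$. Let $I$ denote linear interpolation at $k+1$ equally spaced nodes of $[-2,2]$. Then

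$$\|g-Ig\|_\infty\le2/k\quad\text{for every 1-Lipschitz }g.\tag{14}$$

The coarse part $Ig$ of a target needs many samples but is cheap to store. The remainder is expensive to tabulate, but it is so small that a few samples estimate its mean.

**The rule.** Set $V_\dagger(x)=\min(x,0)$ and process the layers backwards. At the pair $(s,a)$, read $k^3$ transitions $(r_i,s_i')$. They define the targets $g_i(x)=V_{s_i'}([x+r_i])$. Store only

1. the running sums of the $g_i$ at the $k+1$ nodes, and
2. the first $k$ transitions.

Together with the memory of the later layers, these determine

$$\tilde Q_{sa}=\frac1{k^3}\sum_{i\le k^3}Ig_i+\frac1k\sum_{i\le k}(g_i-Ig_i),\tag{15}$$

$$Q_{sa}(x)=\Bigl[\min_{y\in\Gamma}\{\tilde Q_{sa}(y)+|x-y|\}\Bigr],\qquad V_s=\max_aQ_{sa}.\tag{16}$$

The sampled rewards and the values $\tilde Q_{sa}(y)$ are rounded to multiples of $k^{-2}$. The functions in (15) and (16) are never tabulated. They are evaluated recursively when needed.

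Finally, choose $\hat b\in\Gamma\cap[-1,1]$ to maximize $b+V_{s_0}(-b)/\tau$. The policy starts at $x=-\hat b$, adds each reward to $x$, and takes an action that maximizes $Q_{sa}(x)$.

**Theorem 3.** *The rule uses $O(Nk\log(Nk))$ bits, including working space. With probability at least $1-\delta$, the $\mathrm{CVaR}_\tau$ of its policy is within*

$$\frac{CH}{\tau}\sqrt{\frac{\log(Nk/\delta)}{k^3}}$$

*of the optimum. Thus accuracy $\varepsilon$ takes $\tilde O\bigl((H/\tau\varepsilon)^{2/3}\bigr)$ bits and $\tilde O\bigl((H/\tau\varepsilon)^2\bigr)$ samples per state-action pair.*

*Proof.* Each stored item has $O(\log(Nk))$ bits. Because of the rounding, every $V_s$ maps $\Gamma$ into $\Gamma$. Evaluating it therefore takes a constant number of counters and accumulators of this length per level of recursion. There are $H\le N$ levels, which proves the memory bound.

By (16), every $V_s$ is 1-Lipschitz with values in $[-2,2]$, whatever the data. Fix $(s,a)$ and condition on the samples from later layers. Before rounding, the $g_i$ are independent and identically distributed, with mean

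$$\bar g_{sa}(x)=\mathbf E\bigl[V_{s'}([x+r])\mid s,a\bigr].$$

The expectations of the two averages in (15) add up to $\bar g_{sa}$. The first average has $k^3$ terms bounded by $2$. By (14), the second has $k$ terms bounded by $2/k$. At a fixed point $y$, Hoeffding's inequality bounds the deviation of either average by $2\sqrt{2L/k^3}$, except with probability $2e^{-L}$.

Take $L=\log(20Nk^2/\delta)$, and apply a union bound over the two averages, all pairs and all $y\in\Gamma$. Rounding adds $O(k^{-2})$. With probability at least $1-\delta$, we get $|\tilde Q_{sa}-\bar g_{sa}|\le C\sqrt{L/k^3}$ on $\Gamma$ for every pair.

The function $\bar g_{sa}$ is 1-Lipschitz with values in $[-2,2]$, so passing to (16) adds at most $k^{-2}$ to the error. After enlarging $C$,

$$\|Q_{sa}-\bar g_{sa}\|_\infty\le\varepsilon_1:=C\sqrt{L/k^3}\quad\text{for all }(s,a).$$

Now fix $|b|\le1$ and run any policy from $x_0=-b$. Clipping of $x$ is never active along a trajectory. The conditional expected increment of $V_{s_t}(x_t)$ is at most $\varepsilon_1$ under any action, and at least $-\varepsilon_1$ under a greedy action. Writing $G$ for the return and summing over the episode, we obtain

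$$-\mathbf E(b-G)_+\le V_{s_0}(-b)+H\varepsilon_1\quad\text{for every policy},$$

$$-\mathbf E(b-G)_+\ge V_{s_0}(-b)-H\varepsilon_1\quad\text{for the greedy policy}.$$

Insert these bounds into (2). The function $b+V_{s_0}(-b)/\tau$ is $(2/\tau)$-Lipschitz, so restricting $b$ to the grid loses at most $k^{-2}/\tau$. The total loss is at most $(2H\varepsilon_1+k^{-2})/\tau$. ∎

The exponent $2/3$ cannot be improved, even by a learner that knows the model and only has to write a policy down.

**Theorem 4.** *For every $\tau\in(0,1)$ there are $c_\tau,C_\tau>0$ with the following property. Let $\varepsilon\le c_\tau$ and $N\ge C_\tau\varepsilon^{-4/3}$. Suppose that a randomized procedure maps every decision process with at most $N$ pairs and horizon three to $B$ bits, which specify an $\varepsilon$-optimal $\mathrm{CVaR}_\tau$ policy with probability at least $2/3$. Then*

$$B\ge c_\tau N\varepsilon^{-2/3}.$$

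*Proof.* Put $\lambda=\min(\tau,1-\tau)$. Let $M$ be the largest power of two with $\varepsilon\le\lambda/(128\tau M^{3/2})$. Define $b_i=(M+i)/(2M)$ for $1\le i\le M$.

*Pattern states.* For $\zeta\in\{\pm1\}^M$, define a state with $M$ actions, each of which ends the episode. Action $j$ pays $0$ with probability $p_j=(2j+\zeta_j)/(16M)$ and pays $b_j$ otherwise. If the reward collected so far is $-b_i$, the expected shortfall $\mathbf E(-G)_+$ under action $j$ is

$$p_jb_i+(1-p_j)(b_i-b_j)_+.$$

This is smallest at $j=i$. For $j>i$, that holds because $p_j\ge p_i$. For $j<i$, we use $p_j\le1/4$ to get

$$(p_i-p_j)b_i\le\frac{i-j}{4M}<\frac{3(i-j)}{8M}\le(1-p_j)(b_i-b_j).$$

The minimal shortfall is therefore $b_i(2i+\zeta_i)/(16M)$.

Let $U$ be an $M\times M$ Hadamard matrix, so that its entries are $\pm1$ and $U^\top U=UU^\top=M\,\mathrm{Id}$. Include one pattern state for each column of $U$ and one for its negative.

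*Test states.* Add $n=\lfloor N/4\rfloor$ states, indexed by $\ell$ and carrying independent uniform vectors $\sigma_\ell\in\{\pm1\}^M$. Each has two actions $y=\pm1$ with reward zero. Action $y$ draws a uniform column index $m$ and moves to the pattern state with $\zeta=-y\,\sigma_{\ell m}U_{\cdot m}$.

Write $z_\ell=U\sigma_\ell$. With collected reward $-b_i$, the minimal shortfall after action $y$ is

$$\frac{b_i}{16M}\Bigl(2i-\frac{y\,z_{\ell i}}M\Bigr).\tag{17}$$

*Initial state.* Its only action ends the episode with reward zero with probability $1-\lambda$. Otherwise it draws $(\ell,i)$ uniformly, pays $-b_i$ and moves to test state $\ell$. All path sums lie in $[-1,1]$. There are $1+2n+2M^2$ pairs, which is at most $N$ when $C_\tau$ is large enough.

Under every policy, zero is a $\tau$-quantile of the return. Hence $\mathrm{CVaR}_\tau=-\mathbf E(-G)_+/\tau$. Let $y_{\ell i}\in[-1,1]$ be a policy's mean action after the history $(\ell,i)$. By (17) and $b_i\ge1/2$, its suboptimality is at least

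$$\frac{\lambda}{32\tau M^2}\cdot\frac1{nM}\sum_{\ell,i}\bigl(|z_{\ell i}|-y_{\ell i}z_{\ell i}\bigr).$$

An $\varepsilon$-optimal policy must therefore satisfy

$$\sum_\ell\langle y_\ell,z_\ell\rangle\ge\sum_\ell\|z_\ell\|_1-\tfrac14nM^{3/2}.\tag{18}$$

*Counting.* We have $\mathbf Ez_{\ell i}^2=M$ and $\mathbf Ez_{\ell i}^4\le3M^2$, so Hölder's inequality gives $\mathbf E|z_{\ell i}|\ge\sqrt{M/3}$. The variables $M^{-3/2}\|z_\ell\|_1$ are independent, and they lie in $[0,1]$ because $\|z_\ell\|_2=M$. By Hoeffding's inequality, their average is at least $1/2$ except with probability $e^{-n/100}$. In that case the right side of (18) is at least $nM^{3/2}/4$.

For one fixed policy, the left side of (18) equals $\sum_\ell\langle U^\top y_\ell,\sigma_\ell\rangle$. This is a weighted sum of independent signs whose squared weights total at most $nM^2$. It reaches $nM^{3/2}/4$ with probability at most $e^{-nM/32}$.

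Once the procedure's random seed is fixed, $B$ bits specify at most $2^B$ policies. Consequently

$$\tfrac23\le e^{-n/100}+2^Be^{-nM/32}.$$

This forces $B=\Omega(nM)=\Omega_\tau(N\varepsilon^{-2/3})$. ∎

Replacing each pattern state by a binary tree gives the same bound with two actions per state and horizon $O(\log(1/\varepsilon))$.

## 4. Additional Properties

**Sample complexity of prediction.** Theorem 1 holds on every sample path, and $d\le W_1$. Every Wasserstein guarantee for (3) therefore transfers to (10) in the distance $d$, with an extra error $Ck^{-2}$.

For example, take discounted problems with rewards in $[0,1]$, and sample the $S$ states uniformly from a generative model. Peng et al. (2024) show that (3), with suitable step sizes, reaches $W_1$ error $\varepsilon$ with high probability after $\tilde O(S\varepsilon^{-2}(1-\gamma)^{-3})$ updates. In our units this is $\tilde O(S\varepsilon^{-2}/(1-\gamma))$. Rule (10) needs the same order of updates while storing $O(\varepsilon^{-1/2})$ numbers per state.

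**Control over very long horizons.** The memory in Theorem 3 grows with $H$. The next result shows that $O(1/\varepsilon)$ numbers per pair suffice for any horizon. It restricts the standard primal-dual formulation of control to trigonometric polynomials, which can be shifted without error.

**Proposition 1.** *Let $u$ be 1-Lipschitz. In the setting of Section 3, there is a stochastic gradient rule that stores $O(k)$ real numbers per pair and draws $N^3k^3$ samples per pair. The expected suboptimality of its policy for the objective $\mathbf Eu(G)$ is at most $C/k$.*

*Proof.* Normalize $u(0)=0$, and extend $u$ from $[-1,1]$ to the circle $\mathbb R/4\mathbb Z$ by reflection. Inner products use the uniform probability measure on the circle. Let $\mathcal T$ be the space of trigonometric polynomials of degree at most $k$. Let $\kappa\in\mathcal T$ be a Jackson kernel, that is, a probability density with mean distance at most $C/k$ from zero. Its Fourier coefficients are bounded by one, so $\|\kappa\|_2^2\le2k+1$.

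Consider nonnegative $q_{sa}\in\mathcal T$ with $\|q_{sa}\|_2\le\|\kappa\|_2$, and $v_s\in\mathcal T$ with $\|v_s\|_2\le1$ at nonterminal states. Fix $v_\dagger=u$, and put

$$\mathcal L(q,v)=\langle\kappa,v_{s_0}\rangle+\sum_{s,a}\bigl\langle q_{sa},\ \mathbf E[v_{s'}(\cdot+r)\mid s,a]-v_s\bigr\rangle.$$

Given a policy, let $q_{sa}=\mathbf E[\mathbf 1\{(s,a)\text{ occurs}\}\,\kappa(\cdot-X)]$, where $X$ is the reward collected before $(s,a)$. This $q$ is feasible. For every $v$ the sum telescopes, giving

$$\mathcal L(q,v)=\mathbf E\langle\kappa,u(\cdot+G)\rangle\ge\mathbf Eu(G)-C/k.$$

Conversely, a feasible $q$ defines a policy. It draws $x\sim\kappa$, adds each reward to $x$, and chooses $a$ with probability proportional to $q_{sa}(x)$, or arbitrarily if these all vanish. Let $V$ be its value function for the terminal payoff $u(x)$. The Bellman equation makes the sum in $\mathcal L(q,V)$ vanish, so

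$$\mathcal L(q,V)=\langle\kappa,V_{s_0}\rangle\le\mathbf Eu(G)+C/k.$$

Projecting each nonterminal $V_s$ orthogonally onto $\mathcal T$ leaves $\mathcal L$ unchanged. It gives a feasible $v$, because $|V|\le1$.

The suboptimality of the policy defined by $q$ is thus at most the duality gap plus $2C/k$. One sample per pair gives unbiased gradients of $\mathcal L$. Averaged projected stochastic gradient descent-ascent has expected gap $O((D_qG_q+D_vG_v)/\sqrt T)$ after $T$ rounds, where $D$ and $G$ bound the diameters and the stochastic gradient norms (Nemirovski et al., 2009). Here $D_q=O(\sqrt{Nk})$, $G_v=O(N\sqrt k)$, and $G_q$ and $D_v$ are $O(\sqrt N)$. Take $T=N^3k^3$. ∎

For CVaR, one applies this to $u(x)=-(b-x)_+$ for $O(k)$ thresholds $b$ in turn, and keeps the best policy according to roll-outs.

**Practical considerations.** Theorem 1 counts real numbers, but a run of $T$ updates needs only $O(\log(kT))$ bits per number. After each update, round the positions toward zero and the weights downward, to multiples of $1/(Tk^4)$. All atoms then stay in $[-2,2]$.

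Collect the rounding errors in signed measures $\zeta_j(s)$, propagated by the same linear recursion as $e$ in Step 1. They have nonnegative total mass. Their bounded-Lipschitz norm is $O(k^{-3})$, since each update adds $O(1/(Tk^3))$ and $A_r$ does not increase this norm.

The proof of (12) now applies unchanged to $\xi-a_j-\zeta_j$, whose mass is still at most one. The moments of $\xi-a_0-\zeta_0$ vanish up to order $22k$. By (13) and $|w'|\le1$, the integrands in (11), including the factors $1/n_j$, are bounded and Lipschitz on $[-2,2]$ with absolute constants. Rounding therefore adds $O(Jk^{-3})=O(k^{-2})$ to the error in Step 2. Theorems 1 and 2 thus match up to the word length.

## 5. Discussion

**Summary of contributions.** Predicting CVaR by bootstrapping costs $\varepsilon^{-1/2}$ memory per state, up to the word length and regardless of the horizon. One TD rule attains this bound for all Lipschitz risk-averse criteria simultaneously. For every fixed horizon of at least three, optimizing CVaR costs $\varepsilon^{-2/3}$ bits per state-action pair, up to logarithms. Control is therefore polynomially more expensive than prediction, and both are polynomially cheaper than a grid.

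**Limitations.** The results are tabular, and we report no experiments. The dependence on $\tau$ is not sharp. Each prediction update solves convex programs, whose temporary working space is shared among the states and is not counted.

Theorem 2 uses the order of the data, since an agent with complete roll-outs can estimate one fixed CVaR by Monte Carlo with less memory. Theorem 4 makes no assumption about how data are collected.

The control rule keeps a small buffer of transitions, so it is model-free in the sense of memory but is not a pure TD update. Its recursive evaluation takes time $(Nk)^{O(H)}$. Our control bounds differ by a factor $H^{2/3}$, and we do not know whether that factor can be removed.

**Conclusions.** One-number rules such as (1) are cheap because their criteria compose exactly. Tail criteria do not, but the memory this costs is smaller than discretization suggests. For prediction, it does not grow with the depth of bootstrapping at all.
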